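# A Short Proof of Linear Convergence of the Subgradient Method Beyond Weak Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Arata recently proved that the subgradient method with geometrically decaying step sizes converges linearly, from any initial point, on a class of sharp functions that need not be weakly convex. That proof analyzes constant step sizes, runs an induction over the stages of the schedule, and invokes a quadratic growth theorem. We prove the same theorem under the same assumptions by a single induction with no case distinction and no growth theorem. The idea is to bound the square root of the surrogate gap by a multiple of the sum of the step sizes not yet used. The argument also gives an explicit range of decay factors and linear convergence of the iterates.

**Keywords:** Subgradient method, Smooth surrogate, Polyak–Łojasiewicz inequality, Step decay

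## 1 Introduction

We revisit a theorem of Arata [1] on the minimization of a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$ by the iteration

$$x_{t+1}=x_t-\eta_tg_t,\qquad g_t\in\partial f(x_t),\quad \eta_t>0. \tag{1}$$

Here $\partial f(x)$ is the Clarke subdifferential [2], the convex hull of all limits of gradients of $f$ at points tending to $x$. The choice of $g_t$ is arbitrary. In place of weak convexity, Arata uses the following notion.

**Definition 1** (Smooth Surrogate [1])**.** *Let $C,L>0$. A function $\phi:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient is a $(1,C,L)$-smooth surrogate of $f$ if, at every $x\in\mathbb R^d$,*

$$\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|\qquad\forall g\in\partial f(x) \tag{2}$$

*and*

$$\nabla\phi(x)=0\implies 0\in\partial f(x). \tag{3}$$

The main theorem of [1], Theorem 6 there, concerns the schedule that multiplies the step size by $\gamma\in(0,1)$ after every $N$ iterations:

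$$\eta_t=\eta\,\gamma^{\lceil (t-N+1)/N\rceil}=\eta\,\gamma^{\lfloor t/N\rfloor}. \tag{4}$$

It assumes that $f$ and $\phi$ are locally Polyak–Łojasiewicz (PL) and that $\phi$ is coercive. It asserts that for every $x_0$ and $N$, if $\eta$ is small enough and $\gamma$ is close enough to $1$, then

$$f(x_{TN})-\min f\le q\,\gamma^{T-1}\qquad\forall T\ge1,$$

with $q$ independent of $T$. Theorem 1 below contains this statement. Its proof rests on two observations.

(i) The tail sum $S_t=\sum_{s\ge t}\eta_s$ falls by exactly $\eta_t$ in iteration $t$, even when the step size jumps. An upper bound on $\sqrt{\phi(x_t)-\min\phi}$ can be lowered at a proportional pace. A bound built from $S_t$ therefore treats all iterations alike.

(ii) Bounded iterates with step sizes (4) automatically converge at a linear rate. The surrogate is needed only to keep them bounded and to show that their limit is a minimizer. No comparison between the optimality gaps of $f$ and $\phi$ is required.

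**Table 1** Ingredients of the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Keep the iterates bounded | Induction with two cases (Lemma 3) | One induction, (9) |
| Decrease $\phi$ | Constant-step analysis, then induction over stages, each with two cases (Theorems 5 and 6) | The same induction |
| Choose $\gamma$ and $N$ | Continuity argument for $\gamma\to1$; limit argument for $N\to\infty$ | One explicit inequality |
| Bound $f-\min f$ | Equality of the two solution sets, and quadratic growth from [9] | Sum the remaining step lengths |

## 2 Related Work

### 2.1 Geometrically Decaying Step Sizes

These step sizes go back to Shor [3, Section 2.3] and Goffin [4]. Goffin already notes that convergence under such steps, when it occurs, is geometric, and observation (ii) applies this remark. Davis et al. [5] extended Goffin's argument to sharp weakly convex functions, and Johnstone and Moulin [6] analyzed stagewise schedules for convex functions. Kim [7] treated locally Lipschitz functions with a positive condition number. Rahimi and Ahookhosh [8] obtained errors of the order of the current step size under relative weak convexity and sharpness. These analyses track the distance to the solutions. They use an alignment between subgradients and the direction to a minimizer, which is not part of Definition 1.

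Propagating a prescribed bound by induction is the method of [3–5]. Linearizing the recursion by means of an a priori bound appears in [6, Theorem 1], where that bound is constant. We use both devices. Our contribution is to take a capped tail sum as the bound and to combine it with observation (ii).

### 2.2 Analysis Through a Smooth Surrogate

The theorem, its hypotheses, and the descent estimate from which we start are due to Arata [1]. We know of no other proof of the theorem. The natural shortcut suggested by the literature is to apply the induction of [4, 5] to $\phi$, with a bound proportional to $\eta_t^2$. That induction maximizes a quadratic over an interval and checks both endpoints. It needs consecutive step sizes to be close, so it misses the regime of fixed $\gamma$ and large $N$, which [1] also covers. It also controls only $\phi$.

To pass from $\phi$ to $f$, Arata uses the theorem that the PL inequality implies quadratic growth [9, Theorem 2]. That theorem is proved by bounding the length of a gradient flow; see also [10]. Our proof does not need it. Instead, the comparison between $f$ and $\phi$ follows afterwards in Corollary 1, where the same path-length idea is applied to (1).

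## 3 Notation and Preliminaries

All norms are Euclidean. We write $f^*=\min f$ and $S_t=\sum_{s\ge t}\eta_s$. A function is *coercive* if its sublevel sets are bounded.

**Definition 2** (Locally PL [1])**.** *A locally Lipschitz function $h$ is locally PL if it attains its minimum and each compact set $K$ has a constant $\mu>0$ with*

$$\|g\|^2\ge2\mu\,\big(h(x)-\min h\big)\qquad\forall x\in K,\ \forall g\in\partial h(x).$$

Taking $K=\{x\}$ shows that $x$ minimizes $h$ whenever $0\in\partial h(x)$. The following hypotheses are exactly those of [1, Theorem 6], and they remain in force throughout.

**Assumption 1.** *The function $f$ is locally Lipschitz and locally PL. It has a $(1,C,L)$-smooth surrogate $\phi$ that is coercive and locally PL.*

Subtracting a constant, we arrange that $\min\phi=0$. Then (3) gives

$$\phi(x)=0\implies\nabla\phi(x)=0\implies0\in\partial f(x)\implies f(x)=f^*. \tag{5}$$

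Fix $R>0$ large enough that the compact set $X=\{x:\phi(x)\le R^2\}$ contains the initial point. Let $\mu$ be a PL constant of $\phi$ on $X$. Let $G>0$ be a Lipschitz constant of $f$ on an open ball containing $X$, so that subgradients at points of $X$ have norm at most $G$. Put

$$a=\frac{C\sqrt{2\mu}}{3},\qquad b=\max\Big\{3a,\ \frac{LG^2}{2a}\Big\}.$$

These constants serve every initial point in $X$ and do not depend on the step sizes.

Integrating the $L$-Lipschitz gradient along a segment gives the usual inequality

$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{6}$$

For $x_t\in X$, condition (2) and the PL inequality give $\langle g_t,\nabla\phi(x_t)\rangle\ge3a\sqrt{\phi(x_t)}$. Also $\frac L2\|g_t\|^2\le ab$. Hence (6) yields

$$\phi(x_{t+1})\le\phi(x_t)-3a\eta_t\sqrt{\phi(x_t)}+ab\,\eta_t^2\qquad\text{whenever }x_t\in X. \tag{7}$$

## 4 Convergence Analysis

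### 4.1 Geometrically Decaying Case

Lemma 1 says that a bound on $\sqrt{\phi(x_t)}$ may be lowered by $a\eta_t$ in each iteration, provided that it stays at least $b\eta_t$.

**Lemma 1.** *Suppose that a sequence $(\rho_t)$ satisfies $\phi(x_0)\le\rho_0^2$ and*

$$b\eta_t\le\rho_t\le R,\qquad \rho_t-\rho_{t+1}\le a\eta_t\qquad\forall t\ge0. \tag{8}$$

*Then $\phi(x_t)\le\rho_t^2$ for all $t$. If moreover $\rho_t\to0$ and $S_0<\infty$, then $x_t$ converges to a minimizer $x^*$ of $f$, and*

$$f(x_t)-f^*\le G\|x_t-x^*\|\le G^2S_t\qquad\forall t\ge0.$$

*Proof* Suppose that $\phi(x_t)\le\rho_t^2$. Then $x_t\in X$ and $\sqrt{\phi(x_t)}\ge\phi(x_t)/\rho_t$. By (7), (8) and $3a\eta_t\le b\eta_t\le\rho_t$,

$$\phi(x_{t+1})\le\Big(1-\frac{3a\eta_t}{\rho_t}\Big)\phi(x_t)+a\eta_t\rho_t\le\rho_t^2-2a\eta_t\rho_t\le(\rho_t-a\eta_t)^2\le\rho_{t+1}^2. \tag{9}$$

The first claim follows by induction.

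All iterates thus lie in $X$, so $\|x_{t+1}-x_t\|\le G\eta_t$. If $S_0<\infty$, they converge to some $x^*\in X$ with $\|x_t-x^*\|\le GS_t$. If also $\rho_t\to0$, then $\phi(x^*)=0$, and $f(x^*)=f^*$ by (5). Since $f$ is $G$-Lipschitz on $X$, the second claim follows. □

The main theorem follows by taking $\rho_t$ to be a capped multiple of $S_t$.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix any $x_0\in\mathbb R^d$ and any integer $N\ge1$, and let $R,G,a,b$ be as in Section 3. Run (1) with the step sizes (4), where*

$$0<\eta\le\frac Rb,\qquad \frac{R}{R+aN\eta}\le\gamma<1. \tag{10}$$

*Then $x_t$ converges to a minimizer $x^*$ of $f$ and, with $q=G^2N\eta\gamma/(1-\gamma)$,*

$$f(x_t)-f^*\le G\|x_t-x^*\|\le q\,\gamma^{\lfloor t/N\rfloor-1}\qquad\forall t\ge0.$$

*In particular, $f(x_{TN})-f^*\le q\gamma^{T-1}$ for all $T\ge1$.*

*Proof* We have $S_N=N\eta\gamma/(1-\gamma)$, so (10) says that $b\eta\le R\le aS_N$. Writing $j=\lfloor t/N\rfloor$, we also have

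$$\gamma^jS_N=S_{(j+1)N}\le S_t\le S_{jN}=\gamma^{j-1}S_N. \tag{11}$$

Set $\rho_t=R\min\{1,\,S_t/S_N\}$. Then $\rho_0=R$, $\rho_t\to0$, and

$$b\eta_t\le R\gamma^j\le\rho_t\le R,\qquad \rho_t-\rho_{t+1}\le\frac{R\,\eta_t}{S_N}\le a\eta_t.$$

Lemma 1 applies, and $G^2S_t\le q\gamma^{j-1}$ by (11). □

This completes the proof of [1, Theorem 6]. For fixed $\eta\le R/b$ and any fixed $\gamma\in(0,1)$, condition (10) holds once $N\ge R(1-\gamma)/(a\eta\gamma)$. Theorem 1 therefore also contains the large-$N$ variant stated after that theorem in [1].

**Remark 1.** The threshold for $\gamma$ must depend on $\eta$, as it does both here and in [1]. For $f(x)=|x|$ and $\phi(x)=x^2$, the iterates travel a total distance of at most $N\eta/(1-\gamma)$. Convergence to $0$ from $x_0\ne0$ thus requires $1-\gamma\le N\eta/|x_0|$. For small $N\eta$, condition (10) with $R=|x_0|$ matches this up to a constant factor.

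### 4.2 Further Consequences

The results in this subsection are not needed for Theorem 1. They show that the by-products of the longer proof also follow from Lemma 1. Corollary 1 recovers the comparison between $f$ and $\phi$ and makes the constant in the objective bound independent of the schedule.

**Corollary 1.** *Every $x\in X$ satisfies*

$$f(x)-f^*\le\frac{G^2}{a}\sqrt{\phi(x)}. \tag{12}$$

*Consequently, in the setting of Theorem 1,*

$$f(x_t)-f^*\le\frac{G^2R}{a}\,\gamma^{\lfloor t/N\rfloor-1}\qquad\forall t\ge0. \tag{13}$$

*Proof* If $\phi(x)=0$, use (5). Otherwise set $\rho_t=\sqrt{\phi(x)}\,(1-a/b)^t$ and run (1) from $x$ with $\eta_t=\rho_t/b$. Then $\rho_t-\rho_{t+1}=a\eta_t$, so (8) holds and $S_0=\rho_0/a$. Lemma 1 at $t=0$ gives (12).

For the run in Theorem 1, Lemma 1 and (11) give $\sqrt{\phi(x_t)}\le R\min\{1,\gamma^{\lfloor t/N\rfloor-1}\}$. Now (12) gives (13). □

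Corollary 2 treats constant step sizes.

**Corollary 2.** *If $\eta_t=\eta\le R/b$ for all $t$, then*

$$f(x_t)-f^*\le\frac{G^2}{a}\max\{R-a\eta t,\ b\eta\}\qquad\forall t\ge0.$$

*Proof* Apply Lemma 1 with $\rho_t=\max\{R-a\eta t,\,b\eta\}$, and then (12). □

Bernoulli's inequality gives $R-a\eta t\le R(1-a\eta/R)^t$. Corollary 2 therefore implies the bound $q_1(q_2^t+\eta)$ of [1, Theorem 5], with $q_1=G^2\max\{R,b\}/a$ and $q_2=1-a\eta/R$.

Corollary 3 quantifies the benefit of a longer first stage, which is discussed in [1, Remark 2]. After such a stage, the admissible range of $\gamma$ no longer depends on $\eta$.

**Corollary 3.** *Let $0<\eta\le R/b$ and $b/(b+aN)\le\gamma<1$, and let $T_0\ge N+R/(a\eta)$ be an integer. Take $\eta_t=\eta$ for $t<T_0$ and $\eta_t=\eta\gamma^{\lceil(t+1-T_0)/N\rceil}$ for $t\ge T_0$. Then*

$$f(x_{T_0+TN})-f^*\le\frac{G^2b\eta}{a}\,\gamma^T\qquad\forall T\ge0.$$

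*Proof* Let $s=T_0-N$. The step size is constant up to time $s$, and $R-a\eta s\le0$. The proof of Corollary 2 thus gives $\phi(x_s)\le(b\eta)^2$.

Counted from time $s$, the schedule is (4). The constants $G,\mu,a,b$ remain valid when $R$ is reduced to $b\eta$, and (10) then becomes the assumed condition on $\gamma$. Apply (13) to the run started at $x_s$, with $R=b\eta$ and $t=(T+1)N$. □

## 5 Conclusion

Arata's linear convergence theorem follows from the one-step estimate (9) and a geometric series. Comparing the surrogate with the remaining sum of step sizes removes the analysis by stages, and passing to the limit of the iterates removes the growth theorem. As in [1], the admissible parameters depend on constants of the surrogate, and the argument does not say how to find a surrogate for a given function.
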